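# State-Space Trajectories That Dynamic Recurrent Neural Networks of Fixed Size Can Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract—** Jin, Nikiforuk, and Gupta showed that discrete-time dynamic recurrent neural networks (DRNN's) approximate nonlinear systems, with a number of neurons that may depend on the accuracy and the horizon. This note studies when that dependence can be removed, for tanh networks with unrestricted weights. For any $C^\infty$ system with a given initial state, a given horizon, and inputs in a box, we give a necessary and sufficient condition for the size to stay bounded as the error tends to zero. A rational system meets it exactly when its responses are polynomial in the inputs. For $z(k+1)=g(z(k))+u(k)$ in $\mathbb R^n$, with $g$ built from rational functions by sums, products, exp, sin, and cos, the condition is explicit. A bound at horizon $n+2$ then implies one bound for all horizons, and $n+2$ cannot be lowered. If there is no input, or if the network's initial state may depend on the input sequence, every continuous system definable in the real exponential field admits a fixed size. A converse holds for additive inputs.

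## I. INTRODUCTION

Approximation theorems justify the use of recurrent networks as models of nonlinear plants. Funahashi and Nakamura [8] proved such a theorem in continuous time, and Jin, Nikiforuk, and Gupta [11] proved one for a discrete-time network whose input enters inside the sigmoid. The latter authors observe that their argument does not determine the number of hidden units. In identification, however, the size is usually chosen first and only the weights are learned. It therefore matters which plants can be matched to every accuracy at one size.

Several related questions have been studied. Hanson and Raginsky [10] and Bishop [5] removed the dependence on the horizon under stability assumptions, with a size that still depends on the accuracy. Abadie, Hutter, and Bölcskei [1] approximate static functions at fixed size by running the network longer, which is not possible when an output is due at every step. The finiteness theorems of Macintyre and Sontag [14] and Karpinski and Macintyre [13] imply that no one size serves all targets, but do not decide the matter for a given target. Petersen, Raslan, and Voigtlaender [17] showed that the functions realized at fixed size do not form a closed set. The closest work is that of Gori, Scarselli, and Tsoi [9]. They listed limits of feedforward networks of fixed size, including products of polynomials and exponentials, and proved the list complete for a restricted class of networks. We know of no such description at arbitrary depth, which is what a recurrent network requires.

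This note describes all smooth limits of DRNN's of fixed size, at every finite horizon, and uses the description to decide when the theorem of [11] holds with the size chosen in advance. The lower bounds allow arbitrarily large weights. They rest on the logarithmic-exponential series of van den Dries, Macintyre, and Marker [7] and on a theorem of Ax [3]. Section II gives the model and the quoted results. Section III analyzes limits of networks. Section IV proves the three main theorems and gives examples, and Section V concludes.

## II. DYNAMIC RECURRENT NEURAL NETWORKS

Fix $\alpha\in[-1,1]$ and let $\sigma=\tanh$ act componentwise. The DRNN of [11] is

$$x(k+1)=-\alpha x(k)+A\sigma(x(k)+Bu(k)),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^N$, $u\in\mathbb R^m$, and $y\in\mathbb R^n$. The target system is

$$z(k+1)=f(z(k),u(k)),\qquad z\in\mathbb R^n.\tag{2}$$

A *box* is a product of compact intervals of positive length. We fix $z(0)$ and a box $U$ of input values. The map $f$ is assumed continuous on an open set containing every pair $(z(k),u(k))$ that can occur. Thus $z(k)$ is a function of $(u(0),\dots,u(k-1))\in U^k$.

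Let $N(I,\epsilon)$ be the least $N$ for which some $A,B,C,x(0)$ give

$$\max_{0\le k\le I}\|z(k)-y(k)\|<\epsilon$$

for every input sequence in $U$. As $\epsilon\to0$, this number either stays bounded or tends to infinity. Define $N_a(I,\epsilon)$ in the same way, except that $x(0)$ may depend on the input sequence. Then $N_a\le N$, with equality when there is no input.

For a real vector space $H$ of functions that contains the constants, let $\mathcal D(H)$ be the real span of

$$h_1\cdots h_j\,\sigma^{(j)}(h_0)\quad\text{and}\quad h_1\cdots h_j\,e^{h_0},\qquad j\ge0,\quad h_0,\dots,h_j\in H.\tag{3}$$

In the first expression the number of factors is tied to the order of the derivative. The second expressions span the ring $\mathbb R[H,e^H]$ generated by the members of $H$ and their exponentials. Define spaces of functions of the inputs by

$$\mathcal L_0=\mathbb R,\qquad H_{k+1}=\mathcal L_k+\operatorname{span}\{u_1(k),\dots,u_m(k)\},\qquad \mathcal L_{k+1}=\mathcal D(H_{k+1}).\tag{4}$$

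These functions are real analytic everywhere, and $\mathcal L_k\subset H_{k+1}\subset\mathcal L_{k+1}$. A vector is said to belong to a space when all its components do.

A set or map is *definable* if it is described by a first-order formula over $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed. Rational functions, roots, $\log$, and $\sigma$ are examples. We use the following known results.

**F1** ([19], [6]). The structure $\mathbb R_{\exp}$ is o-minimal. Hence definable sets have finite cell decompositions, and their dimension is not increased by definable maps or by taking closures. For a projection, the set of points whose fiber has dimension $d$ is definable, and its preimage has dimension larger by $d$.

**F2** (a standard form of the Marker–Steinhorn theorem [15]). If $F(w,u)$ is definable and $F(w_j,u)$ converges for each $u$ in a box, the limit is a definable function on that box.

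**F3** ([7]; for countability see [2]). The field $\mathbb T$ of logarithmic-exponential series satisfies the same first-order sentences, with real constants, as $\mathbb R_{\exp}$, and it contains positive infinitesimals. Its elements are formal real series over an ordered group of monomials, each series having countably many terms. Every $a\in\mathbb T$ splits as $a_\infty+a_0+a_s$, where $a_\infty$ contains only infinite monomials, $a_0$ is real, and $a_s$ is infinitesimal. The element $\exp(a_\infty)$ is a monomial, and

$$\exp a=\exp(a_\infty)\,e^{a_0}\sum_{j\ge0}a_s^j/j!.\tag{5}$$

In a product of series, or a power series in an infinitesimal, only finitely many terms contribute to each coefficient.

**F4** (Ax [3]). If holomorphic germs $b_1,\dots,b_p$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(b_1,\dots,b_p,e^{b_1},\dots,e^{b_p})$ has transcendence degree at least $p$ plus the rank of their Jacobian matrix.

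**F5** ([19], [12]). In an elementary extension of $\mathbb R_{\exp}$, every element definable from a tuple $v$ and real constants is a coordinate of a nonsingular solution $w$ of a square system $G(v,w)=0$. The entries of $G$ are real polynomials in the variables and their exponentials.

## III. LIMITS OF DRNN'S OF FIXED SIZE

The first two lemmas supply the upper bounds. A map has *limit width* at most $q$ if it is a locally uniform limit of maps $v\mapsto W\sigma(W'v+\theta)$ with $\theta\in\mathbb R^q$. The first lemma uses classical difference quotients [9], [18].

**Lemma 1:** Let $\mathcal A$ be the space of affine functions on a Euclidean space. Every map with components in $\mathcal D(\mathcal A)$ has finite limit width.

**Proof:** The functions (3) are the derivatives $\partial_{t_1}\cdots\partial_{t_j}$, at $t=0$, of $\sigma(h_0+\sum t_ih_i)$ and $\exp(h_0+\sum t_ih_i)$. Each is a locally uniform limit of difference quotients with $2^j$ terms. Also,

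$$e^h=\lim_{M\to\infty}\tfrac12e^{2M}\bigl(1+\sigma(h/2-M)\bigr),$$

and a constant costs one unit. Widths add under sums and under stacking of components. ∎

The next lemma is the embedding of [8] and [11, Lemma 4], with one constant neuron supplying the thresholds.

**Lemma 2:** Let $\Phi:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ have limit width at most $q$. On every finite horizon, DRNN's with $2d+q+1$ neurons approximate $\xi(k+1)=\Phi(\xi(k),u(k))$ to any accuracy, uniformly over inputs in $U$ and initial states in a given compact set.

**Proof:** Since $\sigma(t\xi)/t\to\xi$ as $t\to0$, the map $\Phi$ is a locally uniform limit of maps

$$-\alpha\xi+W_1\sigma(W_2\xi+W_3u+\theta),\qquad\theta\in\mathbb R^{q+d}.$$

By induction on $k$, their trajectories converge uniformly as required. Each of these systems is realized exactly by (1), with $x=(\xi,W_2\xi+\theta,1)$, with $C$ selecting the first block, and with

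$$A=\begin{bmatrix}0&W_1&0\\0&W_2W_1&\kappa\theta\\0&0&\kappa\end{bmatrix},\qquad B=\begin{bmatrix}0\\W_3\\0\end{bmatrix},\qquad\kappa=\frac{1+\alpha}{\sigma(1)}.\qquad∎$$

For a lower bound, one must allow weights that diverge at unrelated rates. A term that is negligible at one step may then be amplified at a later step. The following lemma keeps track of all such terms at once.

**Lemma 3:** Suppose $\sup_\epsilon N(I,\epsilon)<\infty$. For each $k\le I$ there is a countable set $\mathcal L_k'\subset\mathcal L_k$ such that, at every point of $U^k$, each component of $z(k)$ agrees with some member of $\mathcal L_k'$.

**Proof:** By adding idle neurons, assume that one size serves every $\epsilon$. Write $w=(A,B,C,x(0))$, and let $F(w,u)$ list the outputs up to time $I$. This map is definable. The target response $Z(u)=(z(0),\dots,z(I))$ is therefore definable by F2. The sentence

$$\forall\epsilon>0\ \ \exists w\ \ \forall u\in U^I:\quad\|F(w,u)-Z(u)\|<\epsilon$$

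holds in $\mathbb R_{\exp}$, and hence in $\mathbb T$. Choose $\epsilon$ infinitesimal and fix a corresponding $w$ with entries in $\mathbb T$. For every real input sequence in $U$, the vector $z(k)$ is then the constant term of the series $y(k)$.

Let $K\subset\mathbb R$ be the countable field generated by $\alpha$ and the coefficients of $w$. Define $H_k'$ and $\mathcal L_k'$ by (3) and (4), starting from $\mathcal L_0'=K$ and taking all spans over $K$. These sets are countable. Fix a real input sequence $u$, and write $H_k'(u)$ and $\mathcal L_k'(u)$ for the sets of their values at $u$. Both are vector spaces over $K$.

We claim that every coefficient of $x(k)$ lies in $\mathcal L_k'(u)$. This holds for $k=0$. Assume it for $k$, and let $a$ be a component of $x(k)+Bu(k)$. All coefficients of $a$ lie in $H_{k+1}'(u)$.

If $a_\infty=0$, then (5) gives the Taylor expansion

$$\sigma(a)=\sum_{j\ge0}\sigma^{(j)}(a_0)\,a_s^j/j!.$$

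A coefficient of $a_s^j$ is a finite sum of products of $j$ coefficients of $a$. Every coefficient of $\sigma(a)$ is thus a finite rational combination of values of the first kind in (3), with all $h_i\in H_{k+1}'$.

If $a_\infty>0$, then $e^{-2a}$ is infinitesimal and

$$\sigma(a)=1+2\sum_{p\ge1}(-1)^pe^{-2pa}.$$

By (5), every coefficient is a finite rational combination of values of the second kind in (3). The case $a_\infty<0$ follows because $\sigma$ is odd.

In all cases the coefficients of $\sigma(a)$ lie in $\mathcal L_{k+1}'(u)$. Multiplication by $A$, $C$, or $\alpha$ only forms finite $K$-linear combinations of coefficients. This proves the claim, and shows that the constant term of $y(k)$ lies in $\mathcal L_k'(u)$. ∎

The member of $\mathcal L_k'$ may vary from point to point. Smoothness rules this out.

**Lemma 4:** Let $\phi$ be $C^\infty$ on a box, and let $\tau_1,\tau_2,\dots$ be real analytic on the whole space. If $\phi$ agrees with some $\tau_i$ at each point of the box, it agrees with a single $\tau_i$ throughout.

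**Proof:** First restrict to a segment, discarding repeated restrictions of the $\tau_i$. Let $Z_i$ be the set where $\phi-\tau_i$ vanishes to infinite order along the segment. These sets are closed and pairwise disjoint. Any remaining point is an isolated zero of some $\phi-\tau_i$, so there are countably many such points. By Sierpiński's theorem, a segment has no partition into countably many nonempty closed sets other than the trivial one. Hence the segment is one $Z_i$, and $\phi$ is analytic along it.

By Baire's theorem, $\phi=\tau_i$ on some ball for some $i$. The identity extends along every segment of the box that starts at the center of this ball. ∎

The last lemma is a test for membership in the spaces (4). Its first part is a well-known consequence of F4. Fix a point of $\mathbb R^d$, with coordinates $v$. Let $\mathcal T$ be the ring of germs at that point obtained from $\mathbb C[v]$ by sums, products, exponentials, and reciprocals of nonvanishing germs. For a real vector space $H\subset\mathcal T$ of real-valued germs containing the constants, put

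$$R(H)=\mathbb C[v,e^H,\sigma(H)].$$

**Lemma 5:** Let $\phi=\sum_{\nu=1}^sr_\nu e^{a_\nu}$, where $s\ge1$, the $r_\nu\in\mathbb C(v)$ are nonzero, and the $a_\nu\in\mathcal T$ are distinct modulo constants. Then:

i) $\phi\ne0$;

ii) if $\phi\in R(H)$, every $a_\nu$ lies in $H+\mathbb C$ and every $r_\nu$ is a polynomial.

**Proof:** i) List the coordinates, the $a_\nu$, and all arguments of exponentials in formulas for the $a_\nu$. Modulo constants, they generate a free abelian group. Let $b_1,\dots,b_p$ represent a basis. The exponential of each listed germ is a constant times a Laurent monomial in the $e^{b_i}$. Hence every listed germ, and every $b_i$, lies in $\mathbb C(v,e^{b_1},\dots,e^{b_p})$. The Jacobian of the $b_i$ has rank $d$, so by F4 the $d+p$ generators of this field are algebraically independent. The $e^{a_\nu}$ give distinct Laurent monomials, which proves i).

ii) Since $\sigma(h)=1-2/(1+e^{2h})$, there is a product $Q$ of factors $1+e^{2h}$, $h\in H$, with $Q\phi\in\mathbb C[v,e^H]$. Group the terms of $\phi$ by the coset of $a_\nu$ modulo $H+\mathbb C$. Multiplication by $Q$ preserves each coset and is injective. By i), only the zero coset occurs.

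Now take a $\mathbb C$-linear map $\pi:\mathbb C(v)\to\mathbb C(v)$ with kernel $\mathbb C[v]$, and let it act on the coefficients of such sums. This is well defined by i), and it commutes with multiplication by $Q$. Thus $Q\,\pi(\phi)=0$, and $\pi(r_\nu)=0$ for every $\nu$. ∎

Each $\sigma^{(j)}$ is a polynomial in $\sigma$. Consequently,

$$H\subset R(H)\quad\Longrightarrow\quad\mathcal D(H)\subset R(H).\tag{6}$$

## IV. APPROXIMATION OF STATE-SPACE TRAJECTORIES AT FIXED SIZE

We begin with a general smooth system and a given horizon.

**Theorem 1:** Let $f$ be $C^\infty$ and let $I\ge1$. Then $\sup_\epsilon N(I,\epsilon)<\infty$ if and only if, for each $k\le I$, the response $z(k)$ agrees on $U^k$ with a vector in $\mathcal L_k$.

**Proof:** Necessity follows from Lemmas 3 and 4.

For sufficiency, work backward from $k=I$ using (4). This gives finite vectors $\xi^k$ in $\mathcal L_k$, whose first $n$ entries represent $z(k)$, such that

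$$\xi^{k+1}=\Phi_k(\xi^k,u(k)),$$

with each $\Phi_k$ as in Lemma 1. The vector $\xi^0$ is constant. Replace $\Phi_k$ by $W_k\sigma(\lambda_k(\xi^k,u(k)))$, where $\lambda_k$ is affine and has a number of components independent of $\epsilon$. By Lemma 1, this can be done so that the resulting vectors $\tilde\xi^k$ are uniformly within $\epsilon/3$ of $\xi^k$.

It remains to make this recursion time invariant. Let $c_0,\dots,c_{I-1}$ form a linear shift register, with $c_k(t)=1$ for $t=k$ and $c_k(t)=0$ otherwise. Introduce blocks $\eta^0,\dots,\eta^I$, all initially zero except $\eta^0(0)=\xi^0$. Put $\eta^0(t+1)=0$ and

$$\eta^{k+1}(t+1)=W_k\Bigl[\sigma\bigl(\lambda_k(\eta^k(t),u(t))+M(1-c_k(t))\mathbf 1\bigr)-(1-c_k(t))\mathbf 1\Bigr],$$

where $\mathbf 1$ is the vector of ones. Then $\eta^k(k)=\tilde\xi^k$. All states are bounded independently of $M$, so $\eta^k(t)\to0$ uniformly for $t\ne k$ as $M\to\infty$. For large $M$, the sum over all blocks of their first $n$ entries is within $2\epsilon/3$ of $z(t)$ for $t\le I$. The dimension and limit width of this system are bounded independently of $M$ and $\epsilon$. Lemma 2 completes the proof. ∎

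The criterion does not involve $\alpha$. It excludes some familiar plants.

**Corollary 1:** Let $f$ be rational, with denominators that do not vanish on its domain. Then $\sup_\epsilon N(I,\epsilon)<\infty$ if and only if $z(1),\dots,z(I)$ are polynomials in the inputs.

**Proof:** Every polynomial in $u(0),\dots,u(k-1)$ lies in $\mathcal L_k$. Conversely, take the inputs as the coordinates $v$. Induction with (6) gives $\mathcal L_k\subset R(H_k)$, and a rational member of $R(H_k)$ is a polynomial by Lemma 5. ∎

For example, the benchmark plant of Narendra and Parthasarathy [16],

$$z(k+1)=\frac{z(k)}{1+z(k)^2}+u(k)^3,\tag{7}$$

has $N(2,\epsilon)\to\infty$. The discretized pendulum

$$z_1(k+1)=z_1(k)+\tau z_2(k),\qquad z_2(k+1)=z_2(k)+\tau\bigl(u(k)-\sin z_1(k)\bigr),\qquad\tau>0,$$

has $N(3,\epsilon)\to\infty$. Indeed, $z_2(3)$ is an affine function minus $\tau\sin(c+\tau^2u(0))$ for a constant $c$, and Lemma 5 excludes the exponents $\pm i\tau^2u(0)$.

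We next remove the dependence on the horizon for systems of the form

$$z(k+1)=g(z(k))+u(k),\qquad m=n.\tag{8}$$

Let $S$ be a connected open set containing all trajectories. Call a function *closed form* if it belongs to the smallest ring of complex-valued functions on $S$ that is closed under $\exp$ and contains the rational functions whose denominators do not vanish on $S$. This ring is also closed under $\sin$ and $\cos$. Each member is a finite sum $\sum r_\nu e^{a_\nu}$, with $r_\nu$ rational and $a_\nu$ closed form.

For a subspace $V\subset\mathbb R^n$, define the rings

$$\mathcal P(V)=\mathbb R[z,\ e^{\ell\cdot z}:\ell\in V],\qquad\mathcal Q(V)=\mathbb R[z,\ e^a:a\in\mathcal P(V)].$$

Associate with $g$ the subspaces

$$V_1=\mathbb R^n,\qquad V_{k+1}=\{\ell:\ell\cdot g\in\mathcal P(V_k)\}.$$

They decrease, and remain constant once two consecutive ones coincide. Hence $V_k=V_{n+1}$ for all $k\ge n+1$.

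**Theorem 2:** Let the map $g:S\to\mathbb R^n$ in (8) have closed-form components.

i) For $I\ge2$, one has $\sup_\epsilon N(I,\epsilon)<\infty$ if and only if $g\in\mathcal Q(V_{I-1})$.

ii) If $g\in\mathcal Q(V_{n+1})$, then $\sup_{I,\epsilon}N(I,\epsilon)<\infty$. Otherwise $N(n+2,\epsilon)\to\infty$ as $\epsilon\to0$.

iii) For every $n$ there is such a $g$ on $\mathbb R^n$, with bounded trajectories, for which $N(n+1,\epsilon)$ is bounded but $N(n+2,\epsilon)\to\infty$.

**Proof:** *Necessity in i).* By Theorem 1, $z(k)\in\mathcal L_k$ for $k\le I$. Setting $u(k)$ equal to a constant in the formula for $z(k+1)$ gives

$$g(z(k))\in\mathcal D(\mathcal L_k),\qquad0\le k<I.\tag{9}$$

Near an interior input sequence, use $v=(z(1),\dots,z(I))$ as coordinates. Since $u(k)=z(k+1)-g(z(k))$, all functions in (4) with index at most $I$ belong to $\mathcal T$ in these coordinates.

We first show that

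$$\mathcal L_k\subset R(H_k)\quad(1\le k\le I),\qquad g(z(k))\in R(\mathcal L_k)\quad(0\le k<I).\tag{10}$$

Suppose $k<I$ and $\mathcal L_k\subset R(\mathcal L_k)$, as holds for $k=0$. Then (6) and (9) give $g(z(k))\in R(\mathcal L_k)$. Hence $u(k)$, and with it all of $H_{k+1}$, lies in $R(H_{k+1})$. By (6), $\mathcal L_{k+1}\subset R(H_{k+1})\subset R(\mathcal L_{k+1})$. This proves (10).

Next we claim that, for a real closed-form function $\phi$ and $1\le k\le I$,

$$\phi(z(k))\in\mathcal L_k\quad\Longrightarrow\quad\phi\in\mathcal P(V_k).\tag{11}$$

Apply Lemma 5 and (10), absorb constants into the coefficients, and take real parts. This gives $\phi=\sum r_\nu e^{a_\nu}$, with real polynomials $r_\nu$ and with $a_\nu(z(k))\in H_k$. Local identities extend to $S$ by analyticity. For $k=1$, the $a_\nu$ are affine and (11) follows.

For $k>1$, write $a_\nu(z(k))=b+\ell\cdot u(k-1)$ with $b\in\mathcal L_{k-1}$. Then

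$$a_\nu(z(k))-\ell\cdot z(k)=b-\ell\cdot g(z(k-1)).$$

The two sides depend on disjoint sets of coordinates, so both are constant. Thus $\ell\cdot g(z(k-1))\in\mathcal L_{k-1}$. By induction, $\ell\cdot g\in\mathcal P(V_{k-1})$, that is, $\ell\in V_k$. Since $a_\nu(z)-\ell\cdot z$ is constant, (11) follows.

Finally, apply Lemma 5 to each component of $g(z(I-1))\in R(\mathcal L_{I-1})$. That component of $g$ is a sum $\sum r_\nu e^{a_\nu}$, with real polynomials $r_\nu$ and real closed-form $a_\nu$ satisfying $a_\nu(z(I-1))\in\mathcal L_{I-1}$. By (11), $a_\nu\in\mathcal P(V_{I-1})$. Hence $g\in\mathcal Q(V_{I-1})$.

*Sufficiency in i).* Let $\mathcal E_k=\mathbb R[H_k,e^{H_k}]$, a ring contained in $\mathcal L_k$. We show that $\phi(z(k))\in\mathcal E_k$ for all $\phi\in\mathcal P(V_k)$ and $1\le k\le I$. This is clear for $k=1$. Assume it for some $k<I$. The exponents of $g$ lie in $\mathcal P(V_{I-1})\subset\mathcal P(V_k)$, so their values at $z(k)$ lie in $H_{k+1}$. Therefore $z(k+1)\in\mathcal E_{k+1}$. For $\ell\in V_{k+1}$,

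$$\ell\cdot z(k+1)=\ell\cdot g(z(k))+\ell\cdot u(k)\tag{12}$$

lies in $H_{k+1}$, so its exponential lies in $\mathcal E_{k+1}$. This completes the induction, and Theorem 1 applies.

*Part ii).* The second assertion follows from i). For the first, put $V=V_{n+1}$, so that $\ell\cdot g\in\mathcal P(V)$ for every $\ell\in V$. Write $g$ as a polynomial in $z$ and $e^{a_1},\dots,e^{a_s}$, with $a_\nu\in\mathcal P(V)$. Let $\xi(z)$ list the coordinates of $z$, the $a_\nu(z)$, and the functions $\ell\cdot g(z)$ for $\ell$ in a basis of $V$.

Each entry of $\xi(z(k+1))$ is a polynomial in $z(k+1)$ and finitely many $e^{\ell\cdot z(k+1)}$ with $\ell\in V$. By (8) and (12), it is therefore a polynomial in $(\xi(z(k)),u(k))$ and exponentials of linear functions of this pair. So $\xi$ obeys a single time-invariant recursion to which Lemmas 1 and 2 apply. The resulting size depends only on $g$.

*Part iii).* Take

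$$g(z)=\bigl(\exp(-e^{z_n}),\ e^{z_1},\ \dots,\ e^{z_{n-1}}\bigr).$$

The first component is bounded, so all trajectories are bounded. Let $\mathbf e_i$ denote the coordinate vectors. By Lemma 5 i), $\ell\cdot g\in\mathcal P(V)$ exactly when $\ell_1=0$ and $\mathbf e_{i-1}\in V$ for every $i\ge2$ with $\ell_i\ne0$. Thus $V_k=\operatorname{span}\{\mathbf e_k,\dots,\mathbf e_n\}$ for $k\le n$, and $V_{n+1}=0$. By the same lemma, $g\in\mathcal Q(V)$ exactly when $\mathbf e_n\in V$. Now apply i). ∎

**Corollary 2:** For a scalar system (8) with closed-form $g$, one size suffices for all accuracies and horizons if and only if $g=\sum p_\nu e^{q_\nu}$, a finite sum with real polynomials $p_\nu,q_\nu$. Otherwise $N(3,\epsilon)\to\infty$.

**Proof:** These sums form $\mathcal Q(0)$, which is contained in $\mathcal Q(V_2)$. Conversely, either $V_2=0$, or $V_2=\mathbb R$ and then $g\in\mathcal P(\mathbb R)\subset\mathcal Q(0)$. Apply Theorem 2 ii). ∎

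Thus $g(z)=e^{-z^2}$ admits a fixed size. The construction of [11] cannot attain this, because it approximates $f(z,u)+\alpha z$ by one hidden layer. Bounded width in that layer would give $e^{-u(0)^2}\in\mathcal L_1$ by Lemma 2 and Theorem 1, contrary to Lemma 5. The recurrent network succeeds by carrying $z^2$ as a further state.

The picture changes when the initial state can be chosen with knowledge of the whole trajectory. This is always possible for the input-free systems of [11, Corollaries 1 and 2].

**Theorem 3:**

i) If $f$ is continuous and definable, then $\sup_{I,\epsilon}N_a(I,\epsilon)<\infty$.

ii) Let $g:\mathbb R^n\to\mathbb R^n$ in (8) be bounded and continuous. Then $\sup_{I,\epsilon}N_a(I,\epsilon)$ is finite for every input box $U$ if and only if the restriction of $g$ to every box is definable.

**Proof:** i) Apply F5 to the components of $f$, and then the compactness theorem of first-order logic. This gives finitely many square systems $G_1,\dots,G_r$ such that, for each $v=(z,u)$ in the domain of $f$, some $G_i(v,\cdot)$ has a nonsingular zero whose first $n$ coordinates are $f(v)$.

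Pad the systems to the same size with equations $w_j=0$. Add an unknown $s$, and combine them into

$$\sum_iL_i(s)G_i(v,w)=0,\qquad\prod_i(s-i)=0,$$

where the $L_i$ are the Lagrange polynomials for $1,\dots,r$. The selected zeros remain nonsingular. Call this system $G(v,w)=0$, with $s$ now included in $w$, and let $\Pi w$ denote the first $n$ coordinates of $w$.

For $\delta>0$, consider the high-gain system

$$\zeta(k+1)=\Pi w(k),\qquad w(k+1)=\delta^{-1}G(\zeta(k),u(k),w(k)).\tag{13}$$

By Lemma 1, its limit width is bounded independently of $\delta$. Impose $\zeta(0)=z(0)$ and $w(I)=0$, and regard

$$G(\zeta(k),u(k),w(k))=\delta\,w(k+1),\qquad0\le k<I,$$

as equations for $w(0),\dots,w(I-1)$. For $\delta=0$ and any input sequence $u^*$, they have a solution with $\zeta(k)=z(k)$ at which the Jacobian is block triangular with invertible diagonal blocks. By the implicit function theorem and the continuity of $f$, for all $(u,\delta)$ near $(u^*,0)$ there is a nearby solution with $\|\zeta(k)-z(k)\|<\epsilon/2$ for $k\le I$.

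Finitely many such neighborhoods cover $U^I\times\{0\}$. Hence one $\delta>0$ serves all input sequences, and the required initial states of (13) lie in a compact set. Lemma 2 finishes the proof.

ii) For each $U$, the trajectories lie in the interior of a box, so sufficiency follows from i).

For necessity, let $X$ be any box containing $z(0)$, and let $\Gamma$ be the graph of $g|_X$. Choose $U\supset X-g(X)$, so that every sequence of states in $X$ starting at $z(0)$ can occur. Suppose one size suffices, and let $p$ be the number of entries of $(A,B,C,x(0))$.

The input-output records of all such networks over $I+1$ steps form a definable set of dimension at most $n(I+1)+p$. Its closure has the same dimension and contains every record of the target. Map each record to

$$\bigl(y(k),\ y(k+1)-u(k)\bigr)_{k=1}^I.$$

It follows that $\Gamma^I$ lies in a definable set of dimension at most $n(I+1)+p$.

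Suppose every definable set containing $\Gamma$ had dimension at least $n+1$. Then every definable set containing $\Gamma^I$ would have dimension at least $(n+1)I$. Indeed, project onto the first factor. The points whose fiber has dimension at least $(n+1)(I-1)$ form a definable set, which contains $\Gamma$ by induction on $I$, and F1 gives the claim. For $I>n+p$ this is a contradiction.

Hence $\Gamma$ lies in a definable set $Y$ of dimension at most $n$. By cell decomposition, there are finitely many open cells, with union dense in $X$, over each of which $Y$ is a finite union of disjoint graphs of continuous definable maps. A cell is connected, so $g$ follows one of these graphs on it. The set $\Gamma$ is the closure of the union of the selected graphs, and is therefore definable. ∎

**Corollary 3:** Let $f(z,t)$ be continuous and definable. The trajectory of $z(k+1)=f(z(k),k)$ is approximated to every accuracy, on every finite horizon, by input-free DRNN's of one size. The same holds for the samples $\gamma(k)$ of a continuous definable curve $\gamma:\mathbb R\to\mathbb R^n$.

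**Proof:** Adjoin the clock $t(k+1)=t(k)+1$, as in [11], and apply Theorem 3 i) with no input. For the curve, take $f(z,t)=\gamma(t+1)$. ∎

The plant (7) separates the two notions of size: $N_a$ is bounded over all horizons, while $N$ is unbounded at horizon two. For $g=\sin$, even $\sup_{I,\epsilon}N_a$ is infinite for a sufficiently large input box, since Bianconi [4] showed that no restriction of the sine to an interval is definable.

## V. CONCLUSION

For a smooth system, the size in the approximation theorem of [11] can be chosen before the accuracy exactly when the responses lie in the spaces (4). This fails for a standard rational benchmark and for the pendulum, however large the weights. For closed-form systems with additive input in every coordinate, $n+2$ steps decide whether one size serves all accuracies and horizons, and $n+1$ steps do not. Without inputs, or with inputs known in advance, every continuous definable system admits a fixed size.

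Two questions remain open. The lower bounds give no rate at which $N(I,\epsilon)$ diverges. Also, for systems outside the class of Theorem 2, such as those whose formulas involve $\tanh$, Theorem 1 decides each horizon separately but does not say whether the bounds are uniform in the horizon.
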